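# THE ACCURACY THRESHOLD FOR CONVEX MINIMIZATION IN POLYNOMIALLY MANY INEXACT FIRST-ORDER EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trust region and regularized quasi-Newton methods converge when the gradient error is at most $\omega\|\nabla f\|$ and the function error is at most $A\|\nabla f\|^2$, with suitable constants $\omega$ and $A$. We ask when such information suffices to minimize a convex function with $L$-Lipschitz gradient to accuracy $\varepsilon$ in a number of evaluations polynomial in the dimension $n$ and in $\log(1/\varepsilon)$. Both errors are measured at the evaluated point and may be adversarial. For $AL$ polynomially bounded in $n$, the answer is governed by $\theta=\min\{\omega^2,AL\}$, and the threshold is $\theta=1/n$ up to logarithmic factors. If $\theta\le c/(n\log^{3/2}n)$, a randomized variable metric method achieves a polynomial bound. If $n\theta/\log^{10}n\to\infty$, no randomized algorithm does, even for strongly convex functions and with polynomial dependence on the logarithm of the condition number allowed. For any fixed $\omega,AL>0$, an accuracy with $\log(1/\varepsilon)\le n$ requires $\exp(\Omega(n^{1/6}/\log^{2/3}n))$ evaluations.

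*Mathematics subject classification:* 90C25, 90C60, 68Q25.
*Key words:* Inexact first-order information, Oracle complexity, Variable metric method, Lower bound.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is convex and its gradient is $L$-Lipschitz. An evaluation at $x$ returns a pair $(\tilde f,\tilde g)$ with

$$|\tilde f-f(x)|\le A\|\nabla f(x)\|^2,\qquad \|\tilde g-\nabla f(x)\|\le\omega\|\nabla f(x)\|.\tag{1.2}$$

Conditions of this kind permit cheap evaluations far from a solution. Carter [3, 4] analyzed trust region methods with relative gradient errors. Ruan and Yang [14, Assumption 3.5] impose both bounds along the iterates of a regularized quasi-Newton method, with constants that do not involve $n$.

The reason to build a variable metric is to remove the effect of the condition number $\kappa$. However, the linear rate in [14, Theorem 3.5] is that of the gradient method. The superlinear result there needs vanishing relative errors and the Dennis–Moré condition. With exact information, cutting-plane methods need only $\mathrm{poly}(n)\log(1/\varepsilon)$ evaluations, whatever $\kappa$ is [11]. It is natural to ask whether some method keeps such a bound under (1.2).

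Gradient methods with inexact oracles are studied in [5]. Under relative errors, the accelerated rate is retained for $\omega=O(\kappa^{-1/2})$, and rates polynomial in $\kappa$ are available for larger $\omega$ [8, 16]. Vasin and Gasnikov [15] show that a fixed relative error rules out the accelerated rate for a class of gradient methods. The dimension of their examples grows linearly with the number of steps, so they do not address our question. Cutting-plane methods are known to tolerate absolute errors below the target accuracy [6].

Exact function values alone give a polynomial bound [12]. Belloni *et al.* [1] allow a uniform error of order $\varepsilon/n$ in the values, and Risteski and Li [13] prove corresponding lower bounds. These lower bounds do not give the algorithm gradients. Under (1.2) the two kinds of information can help each other: gradient steps make $\|\nabla f\|$ small, and the values then become far more accurate than $f-f^*$. A lower bound must therefore hide the minimizer at points where values are nearly exact.

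We locate the threshold up to logarithmic factors. Put

$$\theta:=\min\{\omega^2,AL\}.$$

- If $\theta\le c/(n\log^{3/2}n)$, then $\widetilde O((n^6+n^7AL)\log(1/\varepsilon))$ evaluations suffice (Theorem 3.1).
- If $n\theta\ge Cm^6\log^4n$, then every randomized algorithm needs $2^m$ evaluations for $\varepsilon=n^{-70m}$, on strongly convex functions with $\kappa\le n^{35m}$ (Theorem 4.1).

Thus error tolerances independent of the dimension never suffice for a polynomial bound. When $AL$ is a constant, the critical relative gradient error is $n^{-1/2}$, up to logarithmic factors.

The lower bound is the main contribution. It reveals random, nearly orthogonal directions one at a time, as in [11, 18]. Its recursion recalls the Klee–Minty cube [7], and it uses a dual certificate of the kind found in sparse recovery [2]. The new ingredient is a geometric sequence of smoothed kinks, which hides the unrevealed directions from the values and the gradients simultaneously. The algorithm adapts a Gaussian distribution, an idea used in [9, 10, 17]. Its tolerance is the counterpart, for relative errors, of the one in [1].

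Section 2 describes the model and the algorithm, which is analyzed in Section 3. Section 4 proves the lower bound, and Section 5 concludes.

## 2. Problem and Algorithm

Throughout, $n\ge2$, and $c,C$ denote positive absolute constants. Norms are Euclidean for vectors and Frobenius for matrices. The closed unit ball is $\mathbb B$.

**Assumption 2.1.** *The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer $x^*$ with $\|x^*\|\le R$.*

**Assumption 2.2.** *Every evaluation satisfies (1.2), where $A>0$ and $0<\omega<1$. The errors may depend on $f$ and on the evaluations made so far.*

An algorithm knows $L,R,A,\omega$ and may evaluate at any points. It *solves (1.1) to accuracy $\varepsilon\in(0,1/4)$* if, for all admissible functions and errors, its output satisfies $f(x)-f^*\le\varepsilon LR^2$ with probability at least $2/3$.

**Remark 2.1.** In [14], the value at a trial point is computed with the tolerance belonging to the current iterate. If the gradient norm at the trial point is at most $K\ge1$ times the current one, then (1.2) with $A/K^2$ in place of $A$ meets that tolerance. Our lower bound does not cover methods that may demand, at an arbitrary point, an accuracy set by a much smaller gradient elsewhere.

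The algorithm is applied to a convex function $F$ for which we can compute values with

$$|\tilde F(x)-F(x)|\le\beta_0\,(F(x)-F^*).\tag{2.1}$$

Section 3.2 obtains such values from (1.2). Choose $M=C_0n\log n$, with $C_0$ so large that $M\ge200n$ and $M\ge10n\log(2M^3)$. Set

$$\tau=4\sqrt{\log M},\qquad \eta=\frac1{800\tau},\qquad \beta_0=\frac{\eta}{96M}.$$

Thus $\beta_0$ is of order $1/(n\log^{3/2}n)$.

Let $\xi$ be a standard Gaussian vector, and let $\psi(\xi)=(\xi,(\xi\xi^\top-I)/\sqrt2)$. For every pair $v=(u,U)$ with $U$ symmetric, $\mathbb E\langle v,\psi\rangle^2=\|v\|^2$. Hence

$$\|\mathbb E[e(\xi)\psi(\xi)]\|\le\sup|e|\tag{2.2}$$

for every bounded function $e$. Given a level $\ell$, a center $z$, an invertible matrix $S$ and $T>0$, define

$$W=(\ell-F)_+,\qquad P=\mathbb E\,W(z+S\xi),\qquad \Psi=P+T\log|\det S|,$$

$$\Gamma=\mathbb E[W(z+S\xi)\psi(\xi)]+(0,TI/\sqrt2).$$

Each stage increases $\Psi$ until $\Gamma$ is small, and then lowers the level.

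**Algorithm 2.1:** Variable Metric Method Using Values with Relative Errors.

**Require:** $L$, $R$, $\varepsilon$, and values satisfying (2.1).

1. Set $z=0$, $S=(R/M)I$ and $\ell=\tilde F(0)+10LR^2$.
2. Set $\hat h=\ell-\tilde F(z)$ and $T=\hat h/M$.
3. By sampling, compute $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le\eta T/4$.
4. If $\|\hat\Gamma\|>3\eta T/4$, set
$$(u,U)=\frac{\eta}{16M}\frac{\hat\Gamma}{\|\hat\Gamma\|},\qquad V=(I-\sqrt2U)^{-1},\qquad z\leftarrow z+SVu,\qquad S\leftarrow SV^{1/2},$$
and return to step 3. Report failure if a stage makes more than $128M^2/\eta^2$ such updates.
5. Set $\ell\leftarrow\ell-\hat h/4$ and $S\leftarrow S/M$. Output $z$ if $\lceil\log_{8/7}(11/\varepsilon)\rceil$ stages are complete. Otherwise start a new stage at step 2.

## 3. Convergence Analysis

### 3.1. Convergence when the values have small relative errors

Suppose $F$ satisfies Assumption 2.1 and (2.1). We add the known function $L\,\mathrm{dist}(x,R\mathbb B)^2$ to $F$ and to $\tilde F$. This preserves $F^*$ and (2.1), and only increases $F-F^*$. Write

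$$h=\ell-F^*,\qquad K=\{F\le\ell\}.$$

The set $K$ is compact, $W$ is Lipschitz, and $0\le W\le h$.

We use two consequences of separation by a hyperplane. A closed convex set of standard Gaussian measure greater than $1/2$ contains the origin. If its measure is at least $0.7$, it contains $\frac12\mathbb B$. In particular,

$$P\ge0.7h\quad\Longrightarrow\quad z+\tfrac12S\mathbb B\subset K.\tag{3.1}$$

**Lemma 3.1.** *Suppose $h/(2M)\le T\le h/M$, $P\ge3h/4$ and $\|\Gamma\|\le\eta T$. Then $K\subset z+M^2S\mathbb B$ and $F(z)-F^*\le h/10$.*

*Proof.* Change coordinates so that $z=0$ and $S=I$. Gaussian integration by parts gives

$$\|\mathbb E\nabla W\|\le\eta T,\qquad \|\mathbb E[\nabla W\xi^\top]+TI\|\le\sqrt2\,\eta T.\tag{3.2}$$

For $y\in K$, put $Z_y=W(\xi)+\nabla W(\xi)^\top(y-\xi)$. Since $\ell-F$ is concave, $Z_y\ge W(y)\mathbf 1_K(\xi)\ge0$ almost surely. By (3.2),

$$\mathbb EZ_y\le P+\eta T\|y\|+2nT.\tag{3.3}$$

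Note that $0\in K$ by (3.1). Let $y\ne0$, $\zeta=y^\top\xi/\|y\|$ and $\phi(\zeta)=(|\zeta|-\tau)_+$. By (3.2),

$$0.8T\|y\|\le\mathbb E[(Z_0-Z_y)\zeta]\le\tau\,\mathbb E[Z_0+Z_y]+\mathbb E[(Z_0+Z_y)\phi].\tag{3.4}$$

Another integration by parts yields

$$\begin{aligned}\mathbb E[Z_y\phi]&=\mathbb E\big[W\{(1+n+\|y\|\zeta-\|\xi\|^2)\phi-(\|y\|-\zeta)\phi'\}\big]\\&\le h(n+2+2\|y\|)\,\mathbb E[\zeta^2\mathbf 1_{|\zeta|>\tau}].\end{aligned}$$

The same bound holds for $Z_0$ with $\|y\|$ replaced by zero. The last expectation is at most $3e^{-\tau^2/4}=3M^{-4}$. So the last term in (3.4) is at most $h+T\|y\|/10$.

By (3.3), $\mathbb E[Z_0+Z_y]\le3h+\eta T\|y\|$. Thus (3.4) gives $T\|y\|\le8\tau h$, and $\|y\|\le16\tau M\le M^2$.

Now take $y=x^*$ in (3.3). We obtain

$$\mathbb E[(h-W)\mathbf 1_K]\le8\eta\tau h+2nT\le h/50.$$

By Markov's inequality, the convex set $\{F-F^*\le h/10\}$ has measure at least $3/4-1/5>1/2$. It therefore contains the origin. □

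**Lemma 3.2.** *With probability at least $2/3$, Algorithm 2.1 returns $z$ with $F(z)-F^*\le\varepsilon LR^2$. It uses $\widetilde O(n^6\log(1/\varepsilon))$ values, where $\widetilde O$ hides powers of $\log n$ and $\log\log(1/\varepsilon)$.*

*Proof.* Assume first that step 3 always succeeds. We show that every stage starts with

$$F(z)-F^*\le h/6,\qquad P\ge0.85h,\qquad K\subset z+M^3S\mathbb B.\tag{3.5}$$

Initially $10LR^2\le h\le11LR^2$, $F(0)-F^*\le h/20$, and $R\mathbb B\subset K\subset5R\mathbb B$. Convexity gives $W(S\xi)\ge0.95h-h\|\xi\|/M$, so (3.5) holds.

Suppose (3.5) holds at the start of a stage, with matrix $S_0$. Then $h/2\le\hat h\le h$, so $T$ lies in the range of Lemma 3.1.

The update with $v=(u,U)$ multiplies the density of $\xi$ by $e^{\langle v,\psi\rangle}$ and normalizes it. Since $\|v\|\le1/4$,

$$\log\mathbb Ee^{\langle v,\psi\rangle}=\tfrac12u^\top Vu+\tfrac12\log\det V-\operatorname{tr}U/\sqrt2\le\|v\|^2.$$

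Using $e^s\ge1+s$, $W\ge0$ and (2.2), we find

$$P_{\rm new}\ge P+\langle v,\mathbb E[W\psi]\rangle-2h\|v\|^2\ge P-h/20.$$

Also $\frac12\log\det V\ge\operatorname{tr}U/\sqrt2$, and $\langle v,\Gamma\rangle\ge\|v\|\eta T/2$. Consequently

$$\Psi_{\rm new}-\Psi\ge\|v\|\eta T/2-2h\|v\|^2\ge\frac{h\eta^2}{128M^2}.\tag{3.6}$$

If $P\ge3h/4$ before the update, then $P_{\rm new}\ge0.7h$. By (3.1) and (3.5), $|\det S_{\rm new}|\le(2M^3)^n|\det S_0|$. Since $\Psi$ has not decreased during the stage,

$$P_{\rm new}\ge0.85h-Tn\log(2M^3)\ge3h/4.$$

So $P\ge3h/4$ throughout, and the total increase of $\Psi$ is at most $h$. By (3.6), the stage reaches step 5 within the allowed number of updates. Lemma 3.1 applies at that point.

Step 5 replaces $h$ by some $h'\in[3h/4,7h/8]$. By (3.1) and convexity, the new function $W'$ satisfies

$$W'(z+S\xi/M)\ge h'-h/10-2h\|\xi\|/M,$$

where $S$ is the matrix before step 5. Taking expectations and using Lemma 3.1 restores (3.5). After the last stage, $h\le\varepsilon LR^2$.

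It remains to implement step 3. By (2.1), $\tilde W=(\ell-\tilde F)_+$ satisfies $0\le\tilde W\le h$ and $|\tilde W-W|\le2\beta_0h$; both functions vanish where $F-F^*>2h$. By (2.2), the conditional bias of a sample $\tilde W\psi$, given the past, is at most $2\beta_0h\le\eta T/24$. Its second moment is at most $2n^2h^2$.

Chebyshev's inequality for martingale differences shows that an average of $Cn^2M^2/\eta^2$ samples has error at most $\eta T/12$, with conditional probability at least $3/4$. Form $C\log(n\log(1/\varepsilon))$ such averages, and select one within $\eta T/6$ of a majority of them. A union bound shows that all executions of step 3 succeed with probability at least $2/3$. Multiplying the counts proves the complexity bound. □

### 3.2. Convergence when either error parameter is small

Put $\beta=\beta_0/28$. If $AL\le\beta$, then $F=f$ satisfies (2.1), because $\|\nabla f\|^2\le2L(f-f^*)$. Otherwise we use the Moreau envelope

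$$F(x)=\min_y\big\{f(y)+\tfrac\lambda2\|y-x\|^2\big\},\qquad\lambda=\beta/A<L.$$

It satisfies Assumption 2.1, and $F^*=f^*$. If $y$ attains the minimum, then $\nabla f(y)=\lambda(x-y)$ and $\frac\lambda2\|x-y\|^2\le F(x)-f^*$. Smoothness gives

$$f(x)-F(x)\le(2L/\lambda)(F(x)-f^*).\tag{3.7}$$

**Lemma 3.3.** *If $\omega^2\le\beta<AL$, a value satisfying (2.1) can be computed with $O((L/\lambda)\log(L/(\lambda\beta)))$ evaluations (1.2).*

*Proof.* Let $\varphi(y)=f(y)+\frac\lambda2\|y-x\|^2$ and $D=F(x)-f^*$. Starting from $y_0=x$, set

$$y_{k+1}=y_k-\big(\tilde g(y_k)+\lambda(y_k-x)\big)/(2L),\qquad E_k=\varphi(y_k)-F(x).$$

We have $\|\nabla\varphi(y_k)\|^2\ge2\lambda E_k$ and

$$\|\nabla f(y_k)\|^2\le2\|\nabla\varphi(y_k)\|^2+4\lambda(E_k+D).\tag{3.8}$$

The descent inequality and $\beta\le1/16$ give

$$\begin{aligned}E_{k+1}&\le E_k-\frac{\|\nabla\varphi(y_k)\|^2-\beta\|\nabla f(y_k)\|^2}{4L}\\&\le E_k-\frac{3\|\nabla\varphi(y_k)\|^2}{16L}+\frac{\beta\lambda D}{L}\le\Big(1-\frac{3\lambda}{8L}\Big)E_k+\frac{\beta\lambda D}L.\end{aligned}\tag{3.9}$$

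By (3.7), $E_k\le3\beta D$ for all $k\ge k_0$, with $k_0=O((L/\lambda)\log(L/(\lambda\beta)))$.

Sum the second inequality of (3.9) over the next $\lceil L/\lambda\rceil$ iterates. One of them has $\|\nabla\varphi\|^2\le2\lambda D$, and hence $\|\nabla f\|^2\le9\lambda D$ by (3.8). Among these iterates, choose $y$ with the smallest $\|\tilde g\|$. Since $\omega\le1/4$, it satisfies $\|\nabla f(y)\|^2\le25\lambda D$. Therefore $\tilde f(y)+\frac\lambda2\|y-x\|^2$ differs from $F(x)$ by at most $3\beta D+25A\lambda D=\beta_0D$. □

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $\theta\le c/(n\log^{3/2}n)$, with $c$ sufficiently small. Then (1.1) can be solved to accuracy $\varepsilon$ with*

$$\widetilde O\big((n^6+n^7AL)\log(1/\varepsilon)\big)$$

*evaluations. Here $\widetilde O$ hides powers of $\log n$, $\log(2+AL)$ and $\log\log(1/\varepsilon)$.*

*Proof.* Choose $c$ so that $\theta\le\beta$. If $AL\le\beta$, apply Lemma 3.2 to $f$. Otherwise apply Lemmas 3.2 and 3.3 to the envelope with accuracy $\varepsilon\lambda/(3L)$, and use (3.7). □

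## 4. Lower Complexity Bound

The hard function contains about $2^{m+1}$ secret directions, arranged in $m$ levels. A direction at a high level can be seen only where the gradient is very small. To reach such a point, an algorithm must first solve a complete problem with one level fewer. Using the direction then switches that problem off and a fresh one on. Only $O(m)$ directions matter at any point, which allows all of them to be stored in dimension $n$.

### 4.1. Construction

Let $m\ge1$ be an integer with

$$n\theta\ge Cm^6\log^4n,\tag{4.1}$$

where $C$ is sufficiently large. Set

$$\sigma=\sqrt{\theta/8},\qquad b=\lceil2\log_2n\rceil,\qquad\gamma=2^{-b},\qquad J=5mb,$$

$$\rho=\frac1{20(J+1)},\qquad\delta=\frac{\sigma}{32m(J+1)}.$$

Condition (4.1) implies that $n$ is large and that

$$\gamma\le\frac{\sigma\rho}{160m}.\tag{4.2}$$

**Nodes.** Let $\mathcal T_0$ be the empty list, and define

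$$\mathcal T_j=(X,\ \mathcal T_{j-1}^{\rm left},\ Y,\ \mathcal T_{j-1}^{\rm right}).$$

Here $X,Y$ are new nodes of level $j$, and the two sublists are disjoint copies of $\mathcal T_{j-1}$. The *spine* of $\mathcal T_j$ consists of $X$, $Y$ and the spine of the right copy. It ends at the last node of the list. Number the nodes of $\mathcal T_m$ in order as $1,\dots,N$, where $N=2^{m+1}-2\ge2^m$.

For $p\in[0,1]^N$, define affine costs $c_\nu(p)\ge0$ as follows. Put $c_1=0$. In each copy of $\mathcal T_j$, let $X',X''$ be the first nodes of its left and right sublists (these are absent if $j=1$), and put

$$c_Y=1-p_X,\qquad c_{X'}=\tfrac14(1-p_X)+p_Y,\qquad c_{X''}=1-p_Y.\tag{4.3}$$

We call $X$ the *parent* of $Y$ and $X'$, and $Y$ the parent of $X''$. Every $X$-node except node 1 immediately follows its parent in the list.

At level $j$, assign the weights $w_X=\gamma^{6(m-j)}$ and $w_Y=\gamma^3w_X$. Then $\sum_\nu w_\nu\le2$. Define

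$$G(p)=\sum_\nu w_\nu\big[p_\nu c_\nu(p)+\gamma(p_\nu^2/2-4p_\nu)\big].$$

If $p_{\nu'}$ occurs in $c_\nu$, then $w_\nu\le\gamma^3w_{\nu'}$. The corresponding cross term is thus at most $\frac12\gamma^{3/2}(w_\nu p_\nu^2+w_{\nu'}p_{\nu'}^2)$ in absolute value, for all real $p$. Each node occurs in at most four cross terms, and $2\gamma^{3/2}\le\gamma/2$. Hence $G$ is convex.

Each $p_\nu$ occurs in at most two costs. So on $[0,1]^N$ the quantities $q_\nu=w_\nu^{-1}\partial G/\partial p_\nu$ satisfy

$$c_\nu-4.5\gamma\le q_\nu\le c_\nu-2.5\gamma.\tag{4.4}$$

**Blocks.** Split $x\in\mathbb R^n$ into blocks $x_0,\dots,x_J$, each of dimension at least $d=\lfloor n/(J+1)\rfloor$. Put $r_i=2^{-i}/\sigma$, and define

$$\mathcal C=\{g:\|g_i\|\le r_i\text{ for all }i\},\qquad H(y)=\max_{g\in\mathcal C}\big\{g^\top y-\tfrac12\|g\|^2\big\}.$$

The function $H$ is convex and nonnegative, with $H(0)=0$. Its gradient is the projection onto $\mathcal C$. Thus, for $g=\nabla H(y)$,

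$$\|g_i\|<r_i\quad\Longrightarrow\quad y_i=g_i.\tag{4.5}$$

For $0\le j\le m$, let

$$i_j=(4m+j)b,\qquad s_j=\gamma r_{i_j}/(2\rho).$$

Then $s_j=\gamma s_{j-1}$. Choose independent uniform unit vectors $u_{\nu,i}$ in block $i$, for all $\nu$ and $i$. For a node $\nu$ of level $j$, define $a_\nu\in\mathbb R^n$ by

$$a_{\nu,i}=\rho\,u_{\nu,i}/r_i\quad(i\le i_j),\qquad a_{\nu,i}=0\quad(i>i_j).$$

It follows that

$$\|a_\nu\|\le2\rho/r_{i_j}=\gamma/s_j,\qquad|a_\nu^\top g|\le1/20\quad\text{for }g\in\mathcal C.\tag{4.6}$$

**Functions.** For $1\le t\le N$, let

$$f_t(x)=\min\Big\{G(p)+H\Big(x-\sum_\nu w_\nu p_\nu a_\nu\Big):\ p\in[0,1]^N,\ p_\nu=0\text{ for }\nu>t\Big\}.\tag{4.7}$$

This function is convex and depends only on the vectors of nodes $1,\dots,t$. If $p$ attains the minimum, put $y=x-\sum_\nu w_\nu p_\nu a_\nu$ and $g=\nabla H(y)$. Keeping $p$ fixed gives

$$f_t(x+v)\le f_t(x)+g^\top v+\tfrac12\|v\|^2.\tag{4.8}$$

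Hence $\nabla f_t(x)=g$, and $\nabla f_t$ is 1-Lipschitz.

The hard function will be $f_N$ plus a small quadratic. The $t$-th evaluation will be answered using $f_t$ in place of $f_N$.

### 4.2. Validity of the answers

Consider any sequence of points $x^1,\dots,x^N$ such that $x^t$ is determined by the vectors of the nodes before $t$. Put $g^t=\nabla f_t(x^t)$.

**Lemma 4.1.** *With probability at least $9/10$, the following hold for all indices, and for all sets $E$ of at most $2m$ nodes.*

(a) *If $\nu\notin E$, then $u_{\nu,i}$ has distance at least $1/2$ from $\operatorname{span}\{u_{\nu',i}:\nu'\in E\}$.*

(b) *If $E\subset\{1,\dots,t-1\}$, then $u_{t,i}$ has distance at least $1/2$ from the span of $x^t_i$ and $\{u_{\nu',i}:\nu'\in E\}$.*

(c) *If $\nu>t$, then $|u_{\nu,i}^\top g^t_i|\le\delta\|g^t_i\|$.*

*Proof.* In each case the tested unit vector is independent of the subspace or vector with which it is compared. For a uniform unit vector $u$ in dimension at least $d$ and a fixed unit vector $e$, we have $\Pr(|u^\top e|>s)\le2e^{-ds^2/2}$.

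For (a) and (b), apply this to an orthonormal basis of the subspace, with $s=1/(2\sqrt{2m+1})$. There are $\exp(O(m^2+\log n))$ tests, and $ds^2\ge cn/(m^2\log n)$.

For (c), take $s=\delta$. There are $\exp(O(m+\log n))$ tests, and $d\delta^2\ge cn\theta/(m^5\log^3n)$.

In both cases (4.1) makes the union bound sufficient. □

Assume from now on that (a)–(c) hold. Fix $t$, write $x=x^t$, and let $p,y,g$ be as in (4.7). Put $\pi_\nu=a_\nu^\top g$. For $\nu\le t$, the optimality conditions are

$$p_\nu>0\ \Longrightarrow\ q_\nu\le\pi_\nu,\qquad\qquad p_\nu<1\ \Longrightarrow\ q_\nu\ge\pi_\nu.\tag{4.9}$$

Call a node *open* if $c_\nu(p)<1/8$. Call it *pending* if $\nu>t$ and $c_\nu(p)\le5\gamma$.

**Lemma 4.2.** *At most $2m$ nodes are open. Every other node has $p_\nu=0$ and $q_\nu>1/20$.*

*Proof.* The second assertion follows from (4.4), (4.6) and (4.9). By (4.3), the parent $\nu$ of an open node has $p_\nu>1/2$, and so is open. The nodes $X'$ and $X''$ cannot both be open, since this would require $p_Y<1/8$ and $p_Y>7/8$. Descending from level $m$, we see that each level has at most one open $X$-node and one open $Y$-node. □

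The next lemma shows that a pending node forces a gradient on the scale of a lower level.

**Lemma 4.3.** *If there is a pending node of level $j$, then $\|g\|\ge s_{j-1}$. In all cases, $\|g\|\ge s_m$.*

*Proof.* We may assume $\|g\|<s_0$. Take $i=i_0$. Since $s_0\le r_i/2$, (4.5) gives

$$x_i-\frac\rho{r_i}\sum_{\nu\le t}w_\nu p_\nu u_{\nu,i}=g_i.$$

At most $2m$ terms in the sum are nonzero. By Lemma 4.1(b), $\rho w_tp_t/(2r_i)\le\|g_i\|\le r_i/2$. With (4.2), this yields

$$p_t\le\frac{r_i^2}{\rho w_t}\le\frac{\gamma^{8m}}{\sigma^2\rho\,\gamma^{6m-3}}<\frac12.\tag{4.10}$$

We also record the following consequence of (4.4), (4.6) and (4.9). For a node $\nu\le t$ of level $k$,

$$p_\nu<1,\quad c_\nu\le5\gamma/4\quad\Longrightarrow\quad\pi_\nu\le-\gamma\quad\Longrightarrow\quad\|g\|\ge s_k.\tag{4.11}$$

Take a pending node of least level $j$. Its parent $\nu$ has $p_\nu\ge1-20\gamma>1/2$, so $\nu<t$ by (4.10). The pending node does not immediately follow its parent, and must therefore be a $Y$-node. Its left sublist contains $t$. Since $p_Y=0$, the first node of this sublist has cost $c_{X'}=c_Y/4\le5\gamma/4$.

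The last node of the sublist has index at least $t$, so its $p$-coordinate is less than 1. Let $\nu'$ be the first node on the spine of the sublist with $p_{\nu'}<1$. Either $\nu'=X'$, or its predecessor on the spine has coordinate 1 and $c_{\nu'}=0$. In both cases $c_{\nu'}\le5\gamma/4$.

The level of $\nu'$ is less than $j$, so $\nu'$ is not pending. Hence $\nu'\le t$, and (4.11) gives $\|g\|\ge s_{j-1}$. This also proves the bound for pending nodes of higher levels.

If no node is pending, take the first node with $p_{\nu'}<1$ on the spine of $\mathcal T_m$. It exists by (4.10) and has cost zero, so $\nu'\le t$. Now (4.11) gives $\|g\|\ge s_m$. □

**Lemma 4.4.** *We have*

$$0\le f_t(x)-f_N(x)\le\tfrac12\sigma^2\|g\|^2,\qquad\|g-\nabla f_N(x)\|\le\sigma\|g\|.\tag{4.12}$$

*Proof.* Clearly $f_N\le f_t$. By (4.8) and convexity,

$$f_N(x)+\nabla f_N(x)^\top v\le f_t(x)+g^\top v+\tfrac12\|v\|^2.$$

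Taking $v=\nabla f_N(x)-g$ shows that the value estimate implies the gradient estimate.

*Case 1: $\|g\|>r_0/2$.* The choice $p=0$ gives $f_t\le H$. Convexity of $H$ and (4.6) give $f_N\ge H-2(4\gamma+1/20)$. Thus $f_t(x)-f_N(x)\le1/8\le\sigma^2\|g\|^2/2$.

*Case 2: $\|g\|\le r_0/2$.* Let $k$ be the largest block index with $r_k\ge2\|g\|$. We alter $g$ in blocks $i\le k$ so that (4.9) holds for all nodes.

Let $\nu>t$ be an open node of level $j$, and put $i=\min\{k,i_j\}$. If $i<i_j$, then $r_i<4\|g\|$. For $l\le i$ we have $\|g_l\|/r_l\le\|g\|/r_i$. For $i<l\le i_j$ we have $\|g_l\|/r_l\le1<4\|g\|/r_i$. Lemma 4.1(c) therefore gives

$$|\pi_\nu|\le\delta\rho\sum_{l\le i_j}\frac{\|g_l\|}{r_l}\le\frac{4(J+1)\delta\rho\|g\|}{r_i}.$$

By (4.4), the excess $D_\nu=(\pi_\nu-q_\nu)_+$ is at most $|\pi_\nu|+5\gamma$ if $\nu$ is pending, and at most $|\pi_\nu|$ otherwise.

Lemmas 4.1(a) and 4.2 provide a vector $e_\nu$, supported in block $i$, with

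$$a_\nu^\top e_\nu=-D_\nu,\qquad a_{\nu'}^\top e_\nu=0\ \text{ for all other open }\nu',\qquad\|e_\nu\|\le2D_\nu r_i/\rho.$$

For a pending node, the term $5\gamma$ contributes $10\gamma r_i/\rho$ to the last bound. If $i<i_j$, this is at most $40\gamma\|g\|/\rho$. If $i=i_j$, it equals $20\gamma s_{j-1}$, which is at most $20\gamma\|g\|$ by Lemma 4.3.

Let $e$ be the sum of the vectors $e_\nu$. By (4.2),

$$\|e\|\le2m\big(8(J+1)\delta+40\gamma/\rho\big)\|g\|\le\sigma\|g\|.$$

The vector $e$ is supported in blocks with $r_i\ge2\|g\|$. Hence $g'=g+e$ lies in $\mathcal C$, and $e^\top(y-g)=0$ by (4.5).

With $a_\nu^\top g'$ in place of $\pi_\nu$, conditions (4.9) now hold for every node:

- for open $\nu\le t$, nothing has changed;
- for open $\nu>t$, we have $p_\nu=0$ and the excess has been removed;
- for the other nodes, Lemma 4.2 and (4.6) apply.

Consequently $p$ minimizes the convex function

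$$p'\longmapsto G(p')+g'^\top\Big(x-\sum_\nu w_\nu p'_\nu a_\nu\Big)-\tfrac12\|g'\|^2$$

over all of $[0,1]^N$. By the definition of $H$, this function is a lower bound for the objective that defines $f_N(x)$. Therefore

$$f_N(x)\ge G(p)+g'^\top y-\tfrac12\|g'\|^2=f_t(x)-\tfrac12\|e\|^2.$$

This proves (4.12). □

### 4.3. The lower bound and the threshold

**Theorem 4.1.** *Suppose (4.1) holds. Every randomized algorithm that solves (1.1) to accuracy $\varepsilon=n^{-70m}$ under Assumptions 2.1 and 2.2 needs at least $2^m$ evaluations in the worst case. This remains true if $f$ is known to be $\mu$-strongly convex with $L/\mu\le n^{35m}$.*

*Proof.* Rescaling $f$ and $x$ preserves $\omega$, $AL$, $\varepsilon$ and $L/\mu$. We may therefore take $L=2$ and $R=1/r_J$. Put

$$\mu=\frac{s_m}{8R},\qquad f(x)=f_N(x)+\frac\mu2\|x\|^2.$$

If $p^*$ minimizes $G$ on $[0,1]^N$, then $\bar x=\sum_\nu w_\nu p^*_\nu a_\nu$ minimizes $f_N$. By (4.6), $\|\bar x\|\le R$. The minimizer of $f$ has norm at most $\|\bar x\|$, and $\nabla f$ is 2-Lipschitz. Moreover,

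$$s_m/R=\gamma r_J^2/(2\rho)\ge\gamma^{10m+1}\ge n^{-33m},$$

so $L/\mu\le n^{35m}$.

Consider an algorithm that makes fewer than $2^m$ evaluations, and count its output as one further evaluation point. Fix its random bits. Answer the $t$-th evaluation with the value and gradient of $f_t+\frac\mu2\|\cdot\|^2$. Then $x^t$ depends only on the vectors of nodes before $t$, so Lemma 4.1 applies; we pad the sequence with zeros if necessary.

On the event of that lemma, Lemmas 4.3 and 4.4 give

$$\|\nabla f_N(x^t)\|\ge\|g^t\|/2\ge s_m/2.$$

Monotonicity gives $\nabla f_N(x)^\top x\ge\nabla f_N(x)^\top\bar x\ge-R\|\nabla f_N(x)\|$. Hence

$$\|\nabla f(x^t)\|^2\ge\|\nabla f_N(x^t)\|^2-2\mu R\|\nabla f_N(x^t)\|\ge\tfrac12\|\nabla f_N(x^t)\|^2\ge\tfrac18\|g^t\|^2.$$

By (4.12), the gradient error is at most $\sqrt8\,\sigma\|\nabla f(x^t)\|\le\omega\|\nabla f(x^t)\|$. The value error is at most $4\sigma^2\|\nabla f(x^t)\|^2\le A\|\nabla f(x^t)\|^2$. So all answers satisfy (1.2). Furthermore, at every point, including the output,

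$$f(x^t)-f^*\ge\frac{\|\nabla f(x^t)\|^2}{2L}\ge\frac{s_m^2}{32}>n^{-70m}LR^2.$$

To obtain an oracle that is always admissible, replace any answer that violates (1.2) by the exact one. This changes nothing on the event of Lemma 4.1. Averaging over the random bits, we find a choice of the vectors $u_{\nu,i}$ for which the algorithm succeeds with probability at most $1/10$. □

**Corollary 4.1.** *Let $\omega$ and $AL$ depend on $n$, with $AL$ bounded by a polynomial in $n$, and let $\theta_n=\min\{\omega^2,AL\}$.*

(i) *If $\theta_n\le c/(n\log^{3/2}n)$, then (1.1) can be solved with a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$.*

(ii) *If $n\theta_n/\log^{10}n\to\infty$, no algorithm has a bound polynomial in $n$, $\log(1/\varepsilon)$ and $\log\kappa$, even on strongly convex functions.*

(iii) *If $\omega$ and $AL$ are fixed, then $\exp(\Omega(n^{1/6}/\log^{2/3}n))$ evaluations are necessary, for some $\varepsilon$ and $\kappa$ with $\log(1/\varepsilon)\le n$ and $\log\kappa\le n$.*

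*Proof.* Part (i) is Theorem 3.1. For (ii) and (iii), take the largest $m$ satisfying (4.1). Since $m\le n^{1/6}$, both $\log(1/\varepsilon)$ and $\log\kappa$ in Theorem 4.1 are at most $n$ for large $n$. In case (ii), $m/\log n\to\infty$, so $2^m$ exceeds every polynomial in $n$. In case (iii), $m$ is of order $n^{1/6}/\log^{2/3}n$. □

## 5. Conclusions

For the error model (1.2) with polynomially bounded $AL$, polynomial complexity in the dimension and in $\log(1/\varepsilon)$ is decided by comparing $\min\{\omega^2,AL\}$ with $1/n$, up to logarithmic factors. Below this threshold, a variable metric method removes the dependence on the condition number. Above it, no method achieves such a bound, whatever Hessian approximation, regularization or acceptance test it uses.

The results concern worst-case evaluation counts. We have not optimized the polynomial in Theorem 3.1 or the exponent $1/6$ in Corollary 4.1, and the logarithmic gap at the threshold remains open.
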